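# A SHORT PROOF OF THE UNI-MODE UNIQUENESS CONDITIONS FOR CANDECOMP/PARAFAC OF THREE-WAY ARRAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Miron, Brie, and Stegeman gave conditions on ranks and Kruskal-ranks under which one loading matrix of a three-way CANDECOMP/PARAFAC (CP) model is unique. That matrix may have collinear columns, but no zero columns. We give a short, self-contained proof of their most general condition, valid over any field. One greedy pass through the columns of a competing loading matrix either constructs the required permutation and scaling or leads to a combination of slices whose rank is impossible. The pass replaces the induction over subspaces behind Kruskal's permutation lemma. Only elementary linear algebra is used, chiefly the rank–nullity theorem and the extension of a basis.

**Key words.** uni-mode uniqueness, partial uniqueness, CANDECOMP/PARAFAC, Kruskal-rank, permutation lemma

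**AMS subject classifications.** 15A69, 15A03

## 1. Introduction

The CP decomposition goes back to Hitchcock [8] and entered data analysis through the work of Carroll and Chang [4] and Harshman [7]. It represents an $I\times J\times K$ array as

$$
\mathcal X=\sum_{r=1}^R \mathbf a_r\circ\mathbf b_r\circ\mathbf c_r=[\![\mathbf A,\mathbf B,\mathbf C]\!]. \tag{1.1}
$$

Here $\circ$ is the outer product, and $\mathbf a_r,\mathbf b_r,\mathbf c_r$ are the columns of the *loading matrices* $\mathbf A,\mathbf B,\mathbf C$. All entries belong to an arbitrary field $\mathbb F$.

We call $\mathbf A$ *unique* if every decomposition $\mathcal X=[\![\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf C}]\!]$ with $R$ terms satisfies $\bar{\mathbf A}=\mathbf A\boldsymbol\Pi\boldsymbol\Delta$ for a permutation matrix $\boldsymbol\Pi$ and an invertible diagonal matrix $\boldsymbol\Delta$. Nothing is assumed about the barred matrices, which may even have zero columns. The whole decomposition is *essentially unique* if its $R$ terms are determined up to order.

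The Kruskal-rank $k_{\mathbf A}$ is the largest $k\le R$ such that any $k$ columns of $\mathbf A$ are independent. Kruskal [10] showed that (1.1) is essentially unique when

$$
k_{\mathbf A}+k_{\mathbf B}+k_{\mathbf C}\ge 2R+2. \tag{1.2}
$$

This inequality fails as soon as two columns of $\mathbf A$ are collinear, yet $\mathbf A$ itself may remain unique. Guo, Miron, Brie, and Stegeman [6] called this *uni-mode uniqueness* and established three sufficient conditions for it, correcting statements in [10]. Their main theorem, [6, Theorem 2.3], contains the other two. Its proof, like that of the generalization by Domanov and De Lathauwer [5], rests on Kruskal's permutation lemma.

We prove that theorem in full, without quoting any result on tensors. The new ingredient is a greedy rule for pairing the columns of $\bar{\mathbf A}$ with those of $\mathbf A$. The theorems themselves are those of [6] and keep their numbers.

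Section 2 states the uni-mode conditions and explains the idea, and section 3 states their consequence for partial uniqueness. Section 4 contains two examples, section 5 compares the argument with earlier proofs, and section 6 concludes. The entire proof of the main theorem is Appendix A.

## 2. Uni-mode uniqueness of the three-way CP model

### 2.1. The uni-mode uniqueness conditions

The first condition replaces $k_{\mathbf A}$ in (1.2) by the rank of $\mathbf A$.

**THEOREM 2.1** (Guo et al. [6]). *In (1.1), let $\mathbf A$ have no zero columns. Then $\mathbf A$ is unique provided that*

$$
\operatorname{rank}(\mathbf A)+k_{\mathbf B}+k_{\mathbf C}\ge 2R+2. \tag{2.1}
$$

*Proof.* Given in Appendix B. □

The bound drops by one when both of the other matrices have rank larger than their Kruskal-rank.

**THEOREM 2.2** (Guo et al. [6]). *In (1.1), let $\mathbf A$ have no zero columns, and let $k_{\mathbf B}<\operatorname{rank}(\mathbf B)$ and $k_{\mathbf C}<\operatorname{rank}(\mathbf C)$. Then $\mathbf A$ is unique provided that*

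$$
\operatorname{rank}(\mathbf A)+k_{\mathbf B}+k_{\mathbf C}\ge 2R+1. \tag{2.2}
$$

*Proof.* Given in Appendix B. □

Both statements are special cases of the main theorem.

**THEOREM 2.3** (Guo et al. [6]). *In (1.1), let $\mathbf A$ have no zero columns. Then $\mathbf A$ is unique provided that*

$$
\begin{cases}
\operatorname{rank}(\mathbf A)+\min(k_{\mathbf B},k_{\mathbf C})\ge R+2,\\[2pt]
\operatorname{rank}(\mathbf A)+k_{\mathbf B}+k_{\mathbf C}+\max\bigl(\operatorname{rank}(\mathbf B)-k_{\mathbf B},\ \operatorname{rank}(\mathbf C)-k_{\mathbf C}\bigr)\ge 2R+2.
\end{cases} \tag{2.3}
$$

*Proof.* Given in Appendix A. □

Under these hypotheses $\mathcal X$ also has tensor rank $R$, since a shorter decomposition could be padded to give an $\bar{\mathbf A}$ with a zero column.

### 2.2. Kruskal's approach and the pairing rule

For $\mathbf x\in\mathbb F^I$, let $\gamma$ and $\bar\gamma$ be the numbers of nonzero entries of $\mathbf x^T\mathbf A$ and $\mathbf x^T\bar{\mathbf A}$. Kruskal's idea, which we keep, is to compare these numbers through the rank of the combination of slices of $\mathcal X$ with coefficients $\mathbf x$. He then applies his permutation lemma. It says that $\bar{\mathbf A}=\mathbf A\boldsymbol\Pi\boldsymbol\Delta$ if $\mathbf A$ has no zero columns and $\gamma\le\bar\gamma$ for every $\mathbf x$ with $\bar\gamma\le R-\operatorname{rank}(\bar{\mathbf A})+1$.

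We construct the permutation directly instead. Each column of $\bar{\mathbf A}$ in turn looks for an unused column of $\mathbf A$ proportional to it. If it finds none, we work modulo that column from then on. If this ever happens, some column of $\mathbf A$ is left over and is still nonzero in the quotient, whereas every surviving column of $\bar{\mathbf A}$ has its own partner. A suitable coordinate of the leftover column then gives an $\mathbf x$ with $\bar\gamma$ small and $\gamma>\bar\gamma$.

## 3. A partial uniqueness condition

For completeness we include the application made in [6]. Suppose that, after reordering the terms, $\mathbf A=[\mathbf A_1|\dots|\mathbf A_N]$ with

$$
\operatorname{span}(\mathbf A)=\operatorname{span}(\mathbf A_1)\oplus\dots\oplus\operatorname{span}(\mathbf A_N), \tag{3.1}
$$

where $\operatorname{span}$ denotes the column space. Partition all other loading matrices in the same way, and put $\mathcal X_n=[\![\mathbf A_n,\mathbf B_n,\mathbf C_n]\!]$.

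**THEOREM 3.1** (Guo et al. [6]). *Let $\mathbf A$ be unique and satisfy (3.1). Every $R$-term decomposition of $\mathcal X$ can be reordered and rescaled to the form $[\![\mathbf A,\bar{\mathbf B},\bar{\mathbf C}]\!]$, and then $[\![\mathbf A_n,\bar{\mathbf B}_n,\bar{\mathbf C}_n]\!]=\mathcal X_n$ for all $n$. Each $\mathbf A_n$ is unique as a loading matrix of $\mathcal X_n$. If the decomposition of $\mathcal X_n$ is essentially unique, then $\bar{\mathbf B}_n,\bar{\mathbf C}_n$ equal $\mathbf B_n,\mathbf C_n$ up to permutation and scaling of columns.*

*Proof.* Given in Appendix C. □

## 4. Numerical examples

We run the construction of Appendix A on two real arrays with $R=3$. The proofs do not depend on these examples.

*Example 1.* Let $\mathbf B=\mathbf C=\mathbf I_3$, and consider the loading matrix and candidate

$$
\mathbf A=\begin{bmatrix}1&0&0\\0&1&1\end{bmatrix},\qquad
\bar{\mathbf A}=\begin{bmatrix}1&1&0\\0&1&1\end{bmatrix}.
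$$

Condition (2.1) holds although $\mathbf a_2=\mathbf a_3$. The pass pairs $\bar{\mathbf a}_1$ with $\mathbf a_1$, finds no partner for $\bar{\mathbf a}_2$, and pairs $\bar{\mathbf a}_3$ with $\mathbf a_2$. Thus $\mathbf a_3$ is left over. The second coordinate in the basis $(\bar{\mathbf a}_2,\bar{\mathbf a}_3)$ is given by $\mathbf x=(-1,1)^T$, for which

$$
\mathbf x^T\mathbf A=(-1,1,1),\qquad \mathbf x^T\bar{\mathbf A}=(-1,0,1).
$$

The corresponding combination of slices has rank three, while the candidate would make it a sum of two matrices of rank at most one. So the candidate is excluded.

*Example 2.* The following array belongs to a family used in [6, section 2.2] and adapted there from [16]. Take $\mathbf A=\mathbf I_3$ and

$$
\mathbf B=\mathbf C=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},\qquad
\bar{\mathbf A}=\begin{bmatrix}1&0&0\\0&1&0\\2&2&-1\end{bmatrix},\qquad
\bar{\mathbf B}=\bar{\mathbf C}=\begin{bmatrix}1&0&1\\0&1&-1\end{bmatrix}.
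$$

Both triples give the same array, and the second inequality of (2.3) fails by one. The pass finds no partner for $\bar{\mathbf a}_1$ or $\bar{\mathbf a}_2$ and leads to $\mathbf x=(2,2,-1)^T$, with $\gamma=3$ and $\bar\gamma=1$. This time there is no contradiction, because the combination of slices does have rank one.

## 5. Comparison to earlier proofs

### 5.1. Proofs through the permutation lemma

The proof in [6, Appendix C] quotes the permutation lemma and a full-rank criterion for Khatri–Rao products. It combines them with Sylvester's inequality, a three-piece bound on the ranks of submatrices, and an analysis of a piecewise linear function on five intervals in each of two cases. The treatment in [5] uses compound matrices and also quotes the permutation lemma.

That lemma is proved in [10] and revisited in [9, 15]. The shortest proof we know of is Landsberg's [11], stated for pairwise noncollinear columns. It descends by induction from hyperplanes to points, proving a counting inequality for every subspace spanned by columns of $\bar{\mathbf A}$. Each step sums the inequalities over all such subspaces that contain the given one and have one more dimension.

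Steps 2 and 3 of Appendix A follow a single growing subspace and test a single vector $\mathbf x$. They need no family of subspaces and no summation of inequalities, and collinear columns require no attention. They also prove the permutation lemma as stated in section 2.2. Indeed, its hypothesis for $\bar\gamma=0$ gives (A.3), and the vector found in Step 3 violates that hypothesis.

The estimate in Step 1 is not new. It goes back to Kruskal, corresponds to the implication $(\mathrm K_m)\Rightarrow(\mathrm U_m)$ in [5], and has a close relative in [2, Proposition 2.5]. We only derive it economically. Removing terms by annihilating their loading vectors is familiar from the substitution method of algebraic complexity [3], and treating columns one at a time recalls Steinitz exchange. We have not found the pairing rule of Step 2 in earlier work.

### 5.2. Proofs by other methods

Rhodes [13] proves Kruskal's theorem by induction on $R$ and simultaneous diagonalization. His Lemma 1 gives uni-mode uniqueness when $\mathbf B$ and $\mathbf C$ both have full column rank.

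Lovitz and Petrov [12] replace the permutation lemma by a splitting theorem for rank-one tensors, which reaches cases that our argument does not. A derivation of Theorem 2.3 from it would inherit its proof, which uses ear decompositions of connected matroids.

Blomenhofer and Lovitz [2] prove Kruskal's theorem through the irreducible components of contraction varieties. Their Remark 3.4 describes an obstacle to that method when a Kruskal-rank is replaced by a rank, as happens in (2.1). The algorithmic proofs of Bhargava, Schulman, and Sivan [1] and of Sivan [14] assume Kruskal's condition and the Lovitz–Petrov condition, respectively. Both conditions exclude collinear loadings.

## 6. Conclusions

The uni-mode uniqueness conditions of [6] follow from one rank estimate and one greedy pass through the columns. The argument works over any field, assumes nothing about the competing $R$-term decomposition, and constructs the permutation and scaling explicitly.

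## Appendix A. Proof of Theorem 2.3

Put $m=R-\operatorname{rank}(\mathbf A)+2\ge 2$. After exchanging the second and third modes if necessary, (2.3) gives

$$
k_{\mathbf B}\ge m,\qquad k_{\mathbf C}-\bigl(R-\operatorname{rank}(\mathbf B)\bigr)\ge m. \tag{A.1}
$$

Let $\mathcal X=[\![\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf C}]\!]$ be any decomposition with $R$ terms. Columns are distinguished by their indices, even when they are equal as vectors.

**Step 1: A rank estimate.** For $\mathbf x\in\mathbb F^I$, let $\gamma$ and $\bar\gamma$ count the nonzero entries of $\mathbf x^T\mathbf A$ and $\mathbf x^T\bar{\mathbf A}$. We claim that

$$
\bar\gamma\ge\min(\gamma,m). \tag{A.2}
$$

We may assume $\gamma>0$. The matrix

$$
\mathbf M=\sum_r(\mathbf x^T\mathbf a_r)\,\mathbf b_r\mathbf c_r^T=\sum_j(\mathbf x^T\bar{\mathbf a}_j)\,\bar{\mathbf b}_j\bar{\mathbf c}_j^T
$$

has rank at most $\bar\gamma$. Dropping the zero coefficients from the first sum gives $\mathbf M=\tilde{\mathbf B}\mathbf D\tilde{\mathbf C}^T$, where $\tilde{\mathbf B},\tilde{\mathbf C}$ consist of $\gamma$ columns of $\mathbf B,\mathbf C$ and $\mathbf D$ is diagonal and invertible.

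- If $\gamma\le k_{\mathbf C}$, then $\mathbf D\tilde{\mathbf C}^T$ has full row rank, so $\operatorname{rank}(\mathbf M)=\operatorname{rank}(\tilde{\mathbf B})\ge\min(\gamma,k_{\mathbf B})$.
- If $\gamma>k_{\mathbf C}$, then $\mathbf D\tilde{\mathbf C}^T$ has rank at least $k_{\mathbf C}$, while $\dim\ker\tilde{\mathbf B}\le\dim\ker\mathbf B=R-\operatorname{rank}(\mathbf B)$. By rank–nullity, $\operatorname{rank}(\mathbf M)\ge k_{\mathbf C}-(R-\operatorname{rank}(\mathbf B))$.

In both cases (A.1) yields (A.2). In particular, $\mathbf x^T\bar{\mathbf A}=\mathbf 0$ forces $\mathbf x^T\mathbf A=\mathbf 0$, so

$$
\operatorname{span}(\mathbf A)\subseteq\operatorname{span}(\bar{\mathbf A}). \tag{A.3}
$$

**Step 2: Pairing the columns.** Start with the subspace $V=\{\mathbf 0\}$, and call every column of $\mathbf A$ *free*. For $j=1,\dots,R$ apply the following rule.

> If $V+\operatorname{span}(\bar{\mathbf a}_j)$ contains a free column, pair $\bar{\mathbf a}_j$ with one such column, which is then no longer free. Otherwise, replace $V$ by $V+\operatorname{span}(\bar{\mathbf a}_j)$.

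No free column ever lies in $V$. This holds at the start because $\mathbf A$ has no zero columns, and the rule enlarges $V$ only when it remains true. Hence, when $\bar{\mathbf a}_j$ is paired with $\mathbf a_r$,

$$
\mathbf a_r-\lambda_j\bar{\mathbf a}_j\in V\quad\text{for some }\lambda_j\ne0, \tag{A.4}
$$

and this relation persists as $V$ grows. From now on $V$ is the final subspace, which is spanned by the unpaired columns of $\bar{\mathbf A}$.

If no free column remains, then all $R$ columns of $\bar{\mathbf A}$ have been paired. Thus $V=\{\mathbf 0\}$, and (A.4) says that $\bar{\mathbf A}=\mathbf A\boldsymbol\Pi\boldsymbol\Delta$, as required.

**Step 3: No column remains free.** Suppose that $\mathbf a_s$ does. Choose a basis of $V$ among the columns of $\bar{\mathbf A}$, and extend it by further columns to a basis of $\operatorname{span}(\bar{\mathbf A})$. By (A.3), $\mathbf a_s$ can be expanded in this basis. Since $\mathbf a_s\notin V$, it has a nonzero coordinate on one of the added columns. Choose $\mathbf x\in\mathbb F^I$ so that $\mathbf u\mapsto\mathbf x^T\mathbf u$ is that coordinate on $\operatorname{span}(\bar{\mathbf A})$.

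The vector $\mathbf x$ annihilates all the other basis columns, so by (A.3)

$$
\bar\gamma\le R-\operatorname{rank}(\bar{\mathbf A})+1\le R-\operatorname{rank}(\mathbf A)+1<m.
$$

It also annihilates $V$. Therefore each $\bar{\mathbf a}_j$ with $\mathbf x^T\bar{\mathbf a}_j\neq0$ has a partner $\mathbf a_r$, and (A.4) gives $\mathbf x^T\mathbf a_r=\lambda_j\mathbf x^T\bar{\mathbf a}_j\ne0$. These $\bar\gamma$ partners are distinct, and the free column $\mathbf a_s$ is one more column with $\mathbf x^T\mathbf a_s\ne0$. Hence $\bar\gamma<\gamma$. Together with $\bar\gamma<m$, this contradicts (A.2). □

## Appendix B. Proof of Theorems 2.1 and 2.2

It suffices to check (2.3). Its second inequality follows at once from (2.1). Under the hypotheses of Theorem 2.2 it follows from (2.2), because the maximum in (2.3) is then at least one.

For the first inequality, subtract $\max(k_{\mathbf B},k_{\mathbf C})$ from both sides of (2.1) or (2.2). This number is always at most $R$, and it is at most $R-1$ under the hypotheses of Theorem 2.2. In either case $\operatorname{rank}(\mathbf A)+\min(k_{\mathbf B},k_{\mathbf C})\ge R+2$. □

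## Appendix C. Proof of Theorem 3.1

This is the argument of [6, Appendix D], phrased with projections. Since $\mathbf A$ is unique, we can reorder the terms of a competing decomposition and absorb the scaling into $\bar{\mathbf B}$, so that $\bar{\mathbf A}=\mathbf A$. By (3.1), some linear map fixes $\operatorname{span}(\mathbf A_n)$ pointwise and annihilates the other summands. Applying it in the first mode of $[\![\mathbf A,\bar{\mathbf B},\bar{\mathbf C}]\!]=[\![\mathbf A,\mathbf B,\mathbf C]\!]$ gives $[\![\mathbf A_n,\bar{\mathbf B}_n,\bar{\mathbf C}_n]\!]=\mathcal X_n$. The assertion about $\bar{\mathbf B}_n$ and $\bar{\mathbf C}_n$ follows from the definition of essential uniqueness.

Finally, any other decomposition of $\mathcal X_n$ with the same number of terms, joined to the remaining blocks, is an $R$-term decomposition of $\mathcal X$. Its first loading matrix has the same columns as $\mathbf A$, up to scaling and counted with multiplicity. Removing the columns of the unchanged blocks shows that $\mathbf A_n$ is unique. □
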